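# How Much Can Sentence Length Add to Hepatitis C Treatment Prioritization? Sharp Long-Run Bounds for Large Prisons

Claude

*Autonomous unpublished manuscript*

Ayer et al. (2019) report that prisons obtain more health from scarce hepatitis C treatment when they take remaining sentence length into account. In this study, we determine how large that improvement can be. We compare the best policy that sees only health histories and time served with the best policy that also knows release dates. The setting is the long run of a large prison in which treatment always cures, an earlier cure is never worse, and sentences are independent of health.

Suppose that disease costs incurred after release carry a constant weight $\theta$, reflecting linkage to care and transmission. For every sentence distribution with full support on $\{1,\dots,L\}$, we find the exact worst-case ratio between the two policies over all disease models and capacities. Release dates help both in choosing whom to treat and in choosing when. Each use has its own explicit ratio, and the worst case is the *minimum* of the two rather than their product. For $\theta\le1$, the infimum over sentence distributions is $\min\{\theta,1-1/e\}$. If released patients are instead cured at a constant rate, the worst-case ratio lies between $(1-e^{-\kappa})/\kappa$ and $1/\kappa$, where $\kappa$ is given by a short recursion.

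*Key words:* hepatitis C; treatment prioritization; value of information; restless bandits; optimal stopping; worst-case analysis.

## 1. Introduction

Hepatitis C is common in U.S. prisons and is curable, but a prison with a limited drug budget must decide who is treated. Ayer et al. (2019) model this decision as a restless bandit and recommend using remaining sentence length alongside liver health. In their simulation, adding it raises the gain in quality-adjusted life years (QALYs) by 0.9% to 6.1% over treating the sickest first. They also find that the preferred direction varies: long sentences have priority in some settings, and short sentences in others.

These findings come from particular indices and one calibrated disease model. They leave open how much *any* use of sentence length could achieve. The question matters to a prison that has unreliable release dates, or that prefers not to let a sentence determine medical care.

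A release date can help in two ways. The first is *selection*: a cure is worth less to someone who will soon be cured outside, and more if release would expose others to infection. The second is *timing*: a planner who knows that a patient will stay can wait to learn whether treatment is needed. One might expect the two advantages to compound.

In this study, we show that in the worst case they do not, provided that costs after release carry a constant weight $\theta$. Our results concern long-run gains, certain cure, nonnegative costs of delay, and sentences independent of health.

First, we obtain the exact worst-case ratio of the best sentence-blind gain to the best sentence-aware gain in a large prison (Theorem 1). It equals $\min\{\sigma,1-\delta\}$, where the selection ratio $\sigma$ and the timing loss $\delta$ are explicit functions of $\theta$ and the hazard rates of release. Three examples show that no blind policy can guarantee more, and a lottery attains the bound. In particular, suppose there is no transmission, at most a fraction $1/e$ of patients are cured on release, and the rest receive no outside care. Then release dates improve the gain by at most the factor $e/(e-1)$, and this factor is sharp (Corollary 1).

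Second, when outside care arrives gradually, for instance at a constant annual rate, we determine the ratio to within a factor $1-e^{-\kappa}$ for an explicit $\kappa\ge1$ (Theorem 2).

Third, we transfer the guarantees to finite prisons at an explicit loss (Proposition 2). We also show that if $\theta=1$ and the benefit of cure takes at most $K$ positive values, the sharp constant over all sentence distributions is $1-(1-1/K)^K$ (Proposition 3).

We review related work in §2 and formulate the model in §3. The examples appear in §4 and the matching guarantees in §5. We treat finite prisons and finitely many stages in §6, evaluate the bounds for Georgia in §7, and conclude in §8.

## 2. Literature Review

Our work belongs to the literature on serving individuals who may leave. The closest study is Ayer et al. (2019), from which we take the open prison model and the question. Yu et al. (2018) analyze Whittle's index for jobs with known deadlines. Bassamboo and Randhawa (2016) use time already spent waiting to schedule customers whose patience is unknown. Gocmen et al. (2025) give an asymptotically optimal index for jobs with randomly evolving holding costs. Xu et al. (2024) give approximation algorithms for options that expire at random. These studies seek good policies under a given information structure, whereas we compare the optima under two information structures.

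A second stream studies the value of foresight. Akbarpour et al. (2020) show that knowing departure times can be very valuable in matching markets. Arnosti et al. (2026) exhibit a patient–organ market in which an omniscient planner earns nearly twice the online optimum. Hajiaghayi et al. (2007) and Alijani et al. (2020) study prophet inequalities with random horizons, where the prophet also knows future values. Our informed planner knows release dates but not the future course of disease. To our knowledge, the exact worst-case value of this information has not been determined, either for a given sentence distribution or over all of them.

Several of our tools are standard. We relax capacity to an average constraint as in Whittle (1988), and return to finite prisons using the correlation gap (Yan 2011). The constant $1-1/e$, and the idea of drawing one random number per individual, are familiar from online matching (Karp et al. 1990). Our contribution lies in the extremal examples and in a pathwise conversion of aware rules into blind ones that matches them.

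## 3. Background and Model Formulation

A prison has $N$ beds and can treat $M$ patients per period. Each released inmate is replaced by an independent new one. Counting periods from admission, we describe a patient as follows.

- **Sentence.** The patient is present in periods $1,\dots,J$, where $J\in\{1,\dots,L\}$ and $L\ge2$. Let $f_j=P(J=j)>0$, $s_j=P(J\ge j)$, and $h_j=f_j/s_j$.
- **Health.** The untreated history $X=(X_1,X_2,\dots)$ is a finite-state process independent of $J$. It is observed as it unfolds and may include fibrosis stage, age, and drug use.
- **Cost of delay.** Remaining uncured after period $u$ costs $c_u\ge0$, a function of $X_1,\dots,X_u$. Costs vanish after some finite time. We call $(X,c)$ the *disease model*.
- **Weight after release.** The cost $c_u$ counts with weight $w(u-J)\ge0$, where $w(d)=1$ for $d\le0$.

Treatment in period $t\le J$ cures the patient and gains
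$$\sum_{u\ge t}w(u-J)\,c_u. \tag{1}$$

To relate (1) to the model of Ayer et al., let $g_u$ be the expected lifetime benefit of a cure in period $u$ over never being cured. Set $c_u=g_u-E[g_{u+1}\mid X_1,\dots,X_u]$. Nonnegativity says that an earlier cure is never worse. If a released patient would be cured outside in period $J+D$, with $D\ge1$ independent of everything else, then $w(d)=P(D>d)$. The conditional mean of (1) is then their closed-form marginal benefit of treatment, with certain cure and without discounting, transmission, or reinfection.

We consider two kinds of weights.

**Condition A (constant weight).** *For some $\theta\ge0$, we have $w(d)=\theta$ for all $d\ge1$.*

If a fraction $\ell$ of patients are cured on release and the others are lost to follow-up, then $\theta=1-\ell$. Harm to others that is proportional to the patient's own cost raises $\theta$, possibly above one.

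**Condition B (gradual outside care).** *The weight $w$ is non-increasing, and $w(d+d')\ge w(d)w(d')$ for all $d,d'\ge0$.*

Condition B holds for a constant outside cure rate, for mixtures of such rates, and for constant weights with $\theta\le1$.

A *sentence-aware rule* is a family of randomized stopping times $\tau_j\in\{1,\dots,j,\infty\}$ of $X$. It treats the patient in period $\tau_J$. A *sentence-blind rule* is a single randomized stopping time $\tau$ of $X$. It treats the patient in period $\tau$ if $\tau\le J$. The *usage* of a rule is its probability of treating, and its *gain* is the expectation of (1), counted as zero when there is no treatment.

Let $A(m)$ and $B(m)$ be the largest aware and blind gains with usage at most $m$. Proposition 2 shows that these are the optimal long-run gains per admission in a large prison with $m$ treatments available per admission.

**Definition 1.** The *worst-case ratio* $\rho(f,w)$ is the infimum of $B(m)/A(m)$ over all disease models and all $m>0$ with $A(m)>0$.

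Finally, for $v\le\min\{u,L\}$, define
$$\Phi(v,u)=\sum_{i=v}^{L}f_i\,w(u-i),\qquad \phi(v,u)=\Phi(v,u)/s_v .$$
Thus $\phi(v,u)$ is the average weight of $c_u$ among patients present in period $v$, and $\phi(v,v)=1$. Proofs not given in the main text are in Appendix A.

## 4. Limits of Sentence-Blind Prioritization

In this section, we define the constants in our bounds and construct an example for each.

### 4.1. The Selection Ratio and the Timing Loss

Under Condition B, define $c^*_L,\dots,c^*_1$ by solving the following equations backward, and let $\kappa$ be their sum:
$$\sum_{u=v}^{L}\phi(v,u)\,c^*_u=1\quad(v=L,\dots,1),\qquad \kappa=\sum_{u=1}^Lc^*_u. \tag{2}$$

**Lemma 1.** *Under Condition B, $c^*_u\ge0$ for all $u$, and $\kappa\ge1$. For a constant weight $\theta\in(0,1]$,*
$$\kappa=\frac1\theta\Big(1-(1-\theta)\prod_{j=1}^{L-1}(1-\theta h_j)\Big).$$
*For $\theta=0$, we have $\kappa=h_1+\dots+h_L$.*

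The *selection ratio* is
$$\sigma=\begin{cases}1/\kappa & \text{under Condition B},\\[2pt] \big(1+(\theta-1)\min_jh_j\big)/\theta & \text{under Condition A with }\theta>1.\end{cases}$$
Write $H_{ab}=h_a+\dots+h_{b-1}$. Under Condition A, the *timing loss* is
$$\delta=\max_{1\le a<b\le L}\ \frac{s_bH_{ab}}{s_a-s_b+s_b/\max\{1,\theta\}}. \tag{3}$$
We have $\delta<1$ because $s_bH_{ab}\le s_a-s_b$. For $\theta\le1$, the formula simplifies to
$$\delta=\max_{a<b}\ \Big(\sum_{j=a}^{b-1}h_j\Big)\prod_{j=a}^{b-1}(1-h_j).$$

### 4.2. Three Extremal Examples

**Proposition 1.** *Under either condition, $\rho(f,w)\le\sigma$. Under Condition A, also $\rho(f,w)\le1-\delta$.*

*Proof.* In each example, a patient is either *at risk* or not. A patient who leaves the at-risk state never returns and has no further costs.

*Example 1 (longest sentences first).* Assume Condition B. All patients remain at risk, with costs $c^*_1,\dots,c^*_L$ and none afterward. By (2), a blind treatment gains one in expectation whenever it is given, so $B(m)\le m$. Take $m=f_L$. The aware rule that treats patients with $J=L$ on admission gains $\kappa m$. Hence $\rho\le1/\kappa$.

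*Example 2 (shortest remaining sentences first).* Assume a constant weight $\theta>1$, and let $t<L$ minimize $h_t$. All patients are at risk before period $t$, and each is at risk from period $t$ onward with probability $1/\theta$. Those patients have $c_{t+1}=1$, and all other costs are zero.

A blind treatment in a period other than $t$ gains at most one in expectation. In period $t$ it gains at most $\phi(t,t+1)=1+(\theta-1)h_t$. Take $m=f_t/\theta$. The aware rule that treats at-risk patients with $J=t$ in period $t$ gains $\theta m$. Hence $\rho\le\sigma$.

*Example 3 (waiting until release).* Assume a constant weight $\theta>0$. Let $(a,b)$ attain (3), and fix $0<\varepsilon<s_b$. A patient is at risk in period $t$ with probability
$$p_t=1-s_b/s_t+\varepsilon\quad(t\le b),\qquad p_t=\varepsilon\quad(t>b).$$
Put $u=L+1$ if $\theta\le1$, and $u=b$ otherwise. The only cost is $c_u=1/\varepsilon$ for patients still at risk, so $E\,c_u=1$. For $t\le b$,
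$$\Phi(t,u)=\theta(s_t-s_b)+\Phi(b,u),\qquad \Phi(b,u)=\min\{1,\theta\}\,s_b .$$

Consider the aware rule that treats a patient with $J\ge a$ in period $\min\{J,b\}$, if the patient is still at risk. Its gain is $\Phi(a,u)$, and its usage is
$$m=\sum_{j=a}^{b-1}f_jp_j+\varepsilon s_b=s_a-s_b-s_bH_{ab}+\varepsilon s_a .$$

Apart from useless treatments, a blind rule is a mixture of never treating and the rules "treat in period $t$ if at risk." The latter has usage $s_tp_t$. For $t\le b$, its gain is $\Phi(t,u)\le\Phi(b,u)+\theta s_tp_t$. For $t>b$, its gain is at most $\Phi(b,u)$. Therefore
$$B(m)\le\Phi(b,u)+\theta m=\Phi(a,u)-\theta s_bH_{ab}+\theta\varepsilon s_a .$$
The denominator in (3) equals $\Phi(a,u)/\theta$. Letting $\varepsilon\to0$ gives $\rho\le1-\delta$.

It remains to consider $\theta=0$. With $x=H_{ab}\le\kappa-1$, we have $\delta\le xe^{-x}\le x/(1+x)\le1-1/\kappa$. Example 1 therefore gives $\rho\le1-\delta$. □

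After rescaling costs, these examples are undiscounted instances of the model of Ayer et al. with age-dependent parameters. Each uses one infected state, equal mortality before and after cure, and an age-dependent loss in quality of life. Leaving the at-risk state corresponds to death.

## 5. A Sentence-Blind Lottery and the Main Bounds

We now turn any aware rule $(\tau_1,\dots,\tau_L)$ into a blind rule. A blind planner does not know which stopping time applies, but can simulate all of them from the observed health history.

### 5.1. The Lottery

When the simulation shows $\tau_j=t$, the aware rule spends usage $f_j$. The blind planner plans to spend the same amount, spread over periods $t,\dots,j$ according to the following schedule.

**Lemma 2.** *Under either condition, for each $t\le j$ there is a probability vector $(y^{t,j}_v)_{v=t}^{j}$ such that*
$$\sum_{v=t}^{\min\{j,u\}}y^{t,j}_v\,\phi(v,u)\ \ge\ \sigma\,w(u-j)\qquad\text{for all }u\ge t. \tag{4}$$

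Only a fraction $s_v$ of patients are present in period $v$. The planned treatment probability for that period is therefore
$$\hat a_v=\frac1{s_v}\sum_{j:\ \tau_j\le v\le j}f_j\,y^{\tau_j,j}_v .$$
This quantity is known in period $v$. The *lottery* draws an independent uniform number $\xi\in[0,1)$ on admission and stops in the first period $v$ with $\hat a_1+\dots+\hat a_v>\xi$.

The planned probabilities may sum to more than one, in which case the plan is cut short. The next lemma separates the two possibilities.

**Lemma 3.** *The lottery has no greater usage than the aware rule. The aware and lottery gains can be written as $E\sum_u\alpha_uc_u$ and $E\sum_u\beta_uc_u$, with nonnegative coefficients. For every realization and every $u$, at least one of the following holds.*

*(i) $\beta_u\ge\sigma\alpha_u$.*

*(ii) For some $b\le\min\{u,L\}$, with $S=\{j<b:\tau_j\le j\}$,*
$$\alpha_u\le\Phi(b,u)+\sum_{j\in S}f_j\,w(u-j),\qquad \beta_u\ge\Phi(b,u)+\sum_{j\in S}f_je_j,$$
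*where*
$$e_j=\sum_{v=\tau_j}^{j}y^{\tau_j,j}_v\,\frac{\Phi(v,u)-\Phi(b,u)}{s_v}.$$

In case (i), the plan is followed through period $u$ and only the selection loss occurs. In case (ii), the plan is cut short in period $b$, but by then every remaining patient has been treated. With a constant weight, only the timing loss occurs in this case.

### 5.2. The Exact Ratio for a Constant Weight

**Theorem 1.** *In the model of §3, under Condition A,*
$$\rho(f,w)=\min\{\sigma,\ 1-\delta\}.$$

*Proof.* Proposition 1 gives the upper bound. Costs are nonnegative, so by Lemma 3 it suffices to show that $\beta_u\ge(1-\delta)\alpha_u$ in case (ii).

For $v\le j<b\le u$, we have $w(u-j)=\theta$ and $\Phi(v,u)-\Phi(b,u)=\theta(s_v-s_b)$. Since $s_v\ge s_j$ and each schedule sums to one, $e_j\ge\theta(1-s_b/s_j)$. Also $\Phi(b,u)\ge\min\{1,\theta\}s_b$. Hence
$$\beta_u-(1-\delta)\alpha_u\ \ge\ \delta\min\{1,\theta\}\,s_b-\theta\sum_{j<b}f_j\Big(\frac{s_b}{s_j}-\delta\Big)^+. \tag{5}$$
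The ratio $s_b/s_j$ increases in $j$. The positive terms of the sum, if any, therefore have indices $a,\dots,b-1$ for some $a$. By (3), their total is
$$s_bH_{ab}-\delta(s_a-s_b)\le\frac{\delta s_b}{\max\{1,\theta\}}.$$
Because $\theta/\max\{1,\theta\}=\min\{1,\theta\}$, the right side of (5) is nonnegative. □

**Corollary 1.** *For a constant weight $\theta\in[0,1]$, the infimum of $\rho(f,w)$ over all $L$ and $f$ is $\min\{\theta,1-1/e\}$.*

*Proof.* Lemma 1 gives $\sigma\ge\theta$, and $\delta\le\max_xxe^{-x}=1/e$. Conversely, take $L=n^2+1$ and $h_j=1/n$ for $j<L$. As $n\to\infty$, Lemma 1 gives $\sigma\to\theta$, while $\delta\ge(1-1/n)^n\to1/e$. □

### 5.3. Gradual Outside Care

**Theorem 2.** *In the model of §3, under Condition B,*
$$\frac{1-e^{-\kappa}}{\kappa}\ \le\ \rho(f,w)\ \le\ \frac1\kappa .$$

*Proof.* Proposition 1 gives the upper bound. Put $r=(1-e^{-\kappa})/\kappa$. Since $r\le\sigma$, only case (ii) of Lemma 3 needs attention.

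For $j\le u$ and any $i$,
$$w(u-i)\ge w(u-j)\,w(j-i). \tag{6}$$
This follows from monotonicity if $i\ge j$, and from the product inequality in Condition B if $i<j$.

Let $v\le j<b$. Multiply (6) by $f_i$ and sum over $i=v,\dots,b-1$. Using $\Phi(v,j)\ge s_j$, we obtain
$$\Phi(v,u)-\Phi(b,u)\ \ge\ w(u-j)\big(\Phi(v,j)-s_b\big)\ \ge\ w(u-j)\Big(1-\frac{s_b}{s_j}\Big)\Phi(v,j).$$
Applying (4) at period $j$ gives $e_j\ge w(u-j)(1-s_b/s_j)/\kappa$. Moreover, $w(u-j)\le w(u-b)$ and $\Phi(b,u)\ge w(u-b)s_b$. Therefore
$$\beta_u-r\alpha_u\ \ge\ w(u-b)\Big[(1-r)s_b-\frac1\kappa\sum_{j<b}f_j\Big(\frac{s_b}{s_j}-e^{-\kappa}\Big)^+\Big].$$

If the sum has no positive term, we are done. Otherwise its positive terms have indices $a,\dots,b-1$, and the bracket equals
$$\frac1\kappa\Big(e^{-\kappa}s_a-(H_{ab}+1-\kappa)\,s_b\Big).$$
This is nonnegative because $H_{ab}+1-\kappa\le e^{H_{ab}-\kappa}$ and $s_b\le s_ae^{-H_{ab}}$. □

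## 6. Finite Prisons and Finitely Many Stages

We first restore the hard limit of $M$ treatments per period. Let $G_A$ and $G_B$ be the optimal long-run gains per period with and without advance knowledge of release dates. Both policies may use the entire observed history of the prison. Put $\gamma_M=1-e^{-M}M^M/M!$, which is at least $1-1/\sqrt{2\pi M}$.

**Proposition 2.** *Let $\nu=N/E[J]$ and $m=M/\nu$. Then*
$$\gamma_M\,\nu A(m)\le G_A\le\nu A(m),\qquad \gamma_M\,\nu B(m)\le G_B\le\nu B(m).$$

Thus $G_B\ge\gamma_M\,\rho(f,w)\,G_A$ in every finite prison. If $M,N\to\infty$ with $M/\nu\to m>0$ and $A(m)>0$, then $G_B/G_A\to B(m)/A(m)$. The examples of §4 therefore apply to large prisons.

The guarantee also extends to imperfect cure. Suppose each attempt succeeds with probability at least $q$, independently given the current state. The time of successful cure is a randomized stopping time, so $A(m)$ still bounds the aware gain. A blind rule with one attempt keeps at least a fraction $q$ of its gain. The guarantee thus loses at most a factor $q$.

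We next restrict the disease model instead of fixing the sentence distribution.

**Proposition 3.** *Let $w\equiv1$. Suppose the benefit of cure, $g_t=E[\sum_{u\ge t}c_u\mid X_1,\dots,X_t]$, takes at most $K\ge2$ positive values across all periods. Then*
$$B(m)\ge\big(1-(1-1/K)^K\big)A(m).$$
*The guarantee is achieved by drawing a threshold on admission and treating when $g_t$ first reaches it. No larger constant holds for all such models and sentence distributions.*

If the benefit depends only on which of the five fibrosis stages a patient is in, the constant is $2101/3125\approx0.672$. The rule that achieves it observes only the current stage.

## 7. Numerical Results and Policy Implications

We evaluate the formulas for the Georgia sentence distribution in Table 13 of Ayer et al. We drop sentences under one year, round the others down, and set $J=11$ for sentences of at least eleven years. Then $f$ is proportional to
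$$(229,164,104,67,52,35,24,13,12,18,38).$$
For $\theta\le1$, the maximum in (3) occurs at $(a,b)=(6,10)$, where $\delta\approx0.326$.

**Table 1. Worst-case ratios for the Georgia sentence distribution.**

| Weight $\theta$ | Selection $\sigma$ | Timing $1-\delta$ | Ratio $\rho$ | Largest improvement $1/\rho-1$ |
|---|---|---|---|---|
| 0 | 0.28 | 0.67 | 0.28 | 257% |
| 0.25 | 0.41 | 0.67 | 0.41 | 146% |
| 0.5 | 0.57 | 0.67 | 0.57 | 75% |
| 0.75 | 0.77 | 0.67 | 0.67 | 48% |
| 1 | 1.00 | 0.67 | 0.67 | 48% |
| 2 | 0.58 | 0.59 | 0.58 | 72% |

We make three observations. First, without transmission, the worst-case value of release dates does not change as the fraction linked to care rises from zero to about 37%. Timing determines it throughout this range.

Second, the extremal policies point in both of the directions that Ayer et al. observed. With weak linkage, the largest advantage comes from treating patients who are about to leave. With strong linkage, it comes from reserving a tight budget for the longest sentences.

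Third, an outside cure rate of 10% per year gives $w(d)=0.9^d$ and $\kappa\approx1.64$. Theorem 2 then places $\rho$ between 0.49 and 0.61.

These figures are worst cases over all disease models and should not be read as forecasts for hepatitis C. They are also measured against the best blind policy, which need not treat the sickest first.

## 8. Discussion and Conclusion

With a constant weight on costs after release, we have determined exactly how much sentence information can add in the long run of a large prison. The answer is the larger of its value for selection and its value for timing. No refinement of a sentence-based index can exceed this factor over the best blind policy, and the examples of §4 approach it.

Our analysis has limitations. First, it uses the long-run criterion, so it does not cover the discounted problem with an initial backlog of untreated inmates. Second, it assumes that sentences are independent of health, omits reinfection, and represents transmission only through a proportional weight. Third, the extremal examples are not clinically calibrated, and restrictions on how benefits vary with age could reduce the worst-case loss. Finally, for gradual outside care we have only the two-sided bound of Theorem 2, and the exact ratio in that case remains open.

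## References

Akbarpour, M., S. Li, S. Oveis Gharan. 2020. Thickness and information in dynamic matching markets. *Journal of Political Economy* **128**(3) 783–815.

Alijani, R., S. Banerjee, S. Gollapudi, K. Munagala, K. Wang. 2020. Predict and match: Prophet inequalities with uncertain supply. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* **4**(1).

Arnosti, N., R. Niazadeh, P. Nuti, F. Simon. 2026. Dynamic matching with abandonment: Optimal guarantees via static priority policies. arXiv:2610.12991.

Ayer, T., C. Zhang, A. Bonifonte, A.C. Spaulding, J. Chhatwal. 2019. Prioritizing hepatitis C treatment in U.S. prisons. *Operations Research* **67**(3) 853–873. Table numbers and numerical values cited here follow the working-paper version.

Bassamboo, A., R.S. Randhawa. 2016. Scheduling homogeneous impatient customers. *Management Science* **62**(7) 2129–2147.

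Gocmen, C., T. Lykouris, D. Sinha, W. Weng. 2025. Scheduling in queueing systems with uncertain and evolving holding costs. arXiv:2505.21331.

Hajiaghayi, M.T., R. Kleinberg, T. Sandholm. 2007. Automated online mechanism design and prophet inequalities. *Proceedings of AAAI* 58–65.

Karp, R.M., U.V. Vazirani, V.V. Vazirani. 1990. An optimal algorithm for on-line bipartite matching. *Proceedings of STOC* 352–358.

Whittle, P. 1988. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability* **25A** 287–298.

Xu, Y., R. Ghuge, S. Perez-Salazar. 2024. Sequential selection with expirations. arXiv:2406.15691.

Yan, Q. 2011. Mechanism design via correlation gap. *Proceedings of SODA* 710–719.

Yu, Z., Y. Xu, L. Tong. 2018. Deadline scheduling as restless bandits. *IEEE Transactions on Automatic Control* **63**(8) 2343–2358.

## Appendix A. Proofs of Analytical Results

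**Proof of Lemma 1.** Since $w$ is non-increasing, $\phi(v,u)=E[w(u-J)\mid J\ge v]$ is non-decreasing in $v$. We have $c^*_L=1$. Subtracting consecutive equations in (2) gives
$$c^*_v=\sum_{u=v+1}^L\big(\phi(v+1,u)-\phi(v,u)\big)c^*_u. \tag{7}$$
Backward induction yields $c^*_v\ge0$, and hence $\kappa\ge1$.

For a constant weight, $\phi(v,u)=\theta+(1-\theta)s_u/s_v$ when $v\le u\le L$. Put $R_v=\sum_{u\ge v}s_uc^*_u/s_v$, so that $R_L=1$. Equation (7) becomes $c^*_v=(1-\theta)h_vR_{v+1}$. Consequently,
$$R_v=c^*_v+(1-h_v)R_{v+1}=(1-\theta h_v)R_{v+1}.$$
Equation (2) at $v=1$ reads $\theta\kappa+(1-\theta)R_1=1$, which gives the formula for $\theta>0$. If $\theta=0$, then $R_v=1$ and $c^*_v=h_v$ for all $v$. □

**Proof of Lemma 2.** Assume first Condition B. Define $z_t,\dots,z_L$ by solving forward:
$$\sum_{v=t}^{u}z_v\,\phi(v,u)=1\qquad(u=t,\dots,L).$$
Then $z_t=1$, and for $u>t$,
$$z_u=\sum_{v=t}^{u-1}z_v\big(\phi(v,u-1)-\phi(v,u)\big).$$
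Since $\phi(v,u)$ is non-increasing in $u$, induction gives $z_u\ge0$. By (2) and Lemma 1,
$$\sum_{v=t}^Lz_v=\sum_{v=t}^Lz_v\sum_{u=v}^L\phi(v,u)c^*_u=\sum_{u=t}^Lc^*_u\le\kappa .$$

Set $Z=\sum_{v=t}^jz_v\in[1,\kappa]$ and $y^{t,j}_v=z_v/Z$. For $t\le u\le j$, the left side of (4) is $1/Z\ge\sigma$. For $u>j$, inequality (6), which uses only Condition B, gives $\phi(v,u)\ge w(u-j)\phi(v,j)$. The left side of (4) is then at least $w(u-j)/Z\ge\sigma w(u-j)$.

Now assume a constant weight $\theta>1$, and put all mass on $v=t$. For $u\le j$, we have $\phi(t,u)\ge1\ge\sigma$. For $u>j$,
$$\phi(t,u)=1+(\theta-1)P(J<u\mid J\ge t)\ge1+(\theta-1)h_t\ge\sigma\theta .\qquad\square$$

**Proof of Lemma 3.** Condition on $X$ and on the simulated stopping times, all of which are independent of $J$ and $\xi$. Let $a_v$ be the conditional probability that the lottery stops in period $v$. Then $a_v\le\hat a_v$, so
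$$\sum_vs_va_v\le\sum_vs_v\hat a_v=\sum_{j:\ \tau_j\le j}f_j .$$
Taking expectations proves the usage claim. Averaging (1) over $J$ and $\xi$ gives the coefficients
$$\alpha_u=\sum_{j:\ \tau_j\le u}f_j\,w(u-j),\qquad \beta_u=\sum_{v\le\min\{u,L\}}a_v\Phi(v,u).$$

Suppose that $\sum_{v\le\min\{u,L\}}\hat a_v\le1$. Then $a_v=\hat a_v$ in this range, and (4) gives
$$\beta_u=\sum_{j:\ \tau_j\le u}f_j\sum_{v=\tau_j}^{\min\{j,u\}}y^{\tau_j,j}_v\phi(v,u)\ge\sigma\alpha_u .$$

Otherwise, let $b\le\min\{u,L\}$ be the first period in which the partial sum exceeds one. Then $a_v=\hat a_v$ for $v<b$, and $a_1+\dots+a_b=1$. Hence
$$\beta_u=\Phi(b,u)+\sum_{v<b}\hat a_v\big(\Phi(v,u)-\Phi(b,u)\big).$$
Each difference is nonnegative. Expanding $\hat a_v$ and discarding the terms with $j\ge b$ gives the bound on $\beta_u$ in (ii). The terms of $\alpha_u$ with $j\ge b$ total at most $\Phi(b,u)$, which gives the bound on $\alpha_u$. □

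**Proof of Proposition 2.** We give the argument for $B$. The argument for $A$ is the same, with $J$ added to the planner's information.

Rules can be mixed, so $B$ is concave and non-decreasing. Let $\lambda\ge0$ be a supergradient at $m$. Every blind rule then satisfies
$$\text{gain}-\lambda\cdot\text{usage}\le B(m)-\lambda m .$$
A blind prison policy acts on each new patient as a blind rule. Indeed, the past and the untreated trajectories and sentences in other beds are independent of that patient, so they serve as randomization. Admissions occur at long-run rate $\nu$, and treatments at rate at most $M$. Summing over admissions gives $G_B\le\lambda M+\nu(B(m)-\lambda m)=\nu B(m)$.

For the lower bound, apply an optimal rule independently to every admission. A patient makes one request, when the rule calls for treatment. Its *value* is the conditional expected gain given what the planner knows about that patient. In each period, grant up to $M$ requests in decreasing order of value and discard the others.

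Let $D_t(x)$ count the requests in calendar period $t$ whose value exceeds $x$. The expected gain in that period is $\int_0^\infty E\min\{M,D_t(x)\}\,dx$. Requests are independent across beds. We use the correlation-gap inequality (Yan 2011): a sum $D$ of independent Bernoulli variables satisfies
$$E\min\{M,D\}\ge\gamma_M\min\{M,E\,D\}.$$
Since $f_1>0$, the renewal theorem shows that $E\,D_t(x)$ converges. Its limit is at most $\nu m=M$, and the integral of the limit over $x$ is $\nu B(m)$. Values are bounded, so dominated convergence gives $G_B\ge\gamma_M\nu B(m)$. □

**Proof of Proposition 3.** Fix an aware rule with positive gain. Let $x_1<\dots<x_n$, with $n\le K$, be the positive benefit values at which it treats with positive probability. Let $d_k>0$ be its gain from treatments at value $x_k$, and put $D_k=\sum_{i\ge k}d_i$. Its total gain is $D_1$, and its usage is at least $\sum_kd_k/x_k$.

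Let $T_k$ be the first period with $g_t\ge x_k$. The blind rule $T_k$ has gain $V_k=E[g_{T_k};T_k\le J]$ and usage at most $V_k/x_k$. An aware treatment at value $x_k$ or higher occurs no earlier than $T_k$. The process $g$ is a nonnegative supermartingale even when $J$ and the rule's randomization are known. Optional stopping therefore gives $V_k\ge D_k$.

Put $r_k=d_k/D_k$, so that $r_n=1$. Let $b$ be the first index with $r_1+\dots+r_b\ge1$, and let $R=\sum_{k<b}r_k$. Use rule $T_k$ with probability $d_k/V_k\le r_k$ for each $k<b$. Use rule $T_b$ with probability $(1-R)D_b/V_b\le1-R$. With the remaining probability, never treat.

Since $(1-R)D_b\le d_b$, the usage of this mixture is at most $\sum_kd_k/x_k$. Its gain is
$$D_1-RD_b=D_1\Big(1-R\prod_{k<b}(1-r_k)\Big).$$
The $b$ numbers $R,1-r_1,\dots,1-r_{b-1}$ sum to $b-1$. By the arithmetic–geometric mean inequality, their product is at most $(1-1/b)^b\le(1-1/K)^K$. This proves the guarantee.

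For sharpness, take $L=K$ and $h_j=1/K$ for $j<K$. In Example 3 with $\theta=1$, the benefit takes only the $K$ positive values $1/p_1,\dots,1/p_K$. The pair $(a,b)=(1,K)$ in (3) shows that $\delta\ge(1-1/K)^K$. Letting $\varepsilon\to0$ in that example completes the proof. □
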